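# BAYES PROCEDURES BASED ON ROBUST STATISTICS WHEN THE MODEL IS WRONG

Claude

*Autonomous unpublished manuscript*

We find the limit of the posterior distribution given a vector of robust statistics when no parameter value need reproduce them. The model is i.i.d. with positive continuous densities. The statistics are weakly continuous and Lipschitz in the observations, but need not be equivariant or smooth. Under a nondegeneracy condition at their limiting value and a tail condition on the model, the posterior concentrates on the parameters closest, in relative entropy, to the set of laws having that value. This holds for finely rounded statistics however the data arise, and for exact statistics under an anticoncentration condition. The main step is a lower bound, sharp in its exponent, for the density of a robust statistic. For smooth M-estimates in smooth models we also prove asymptotic normality. In the normal location model with a misspecified variance, the posterior given the median and the median absolute deviation can be inconsistent although the posteriors given the median and given the whole sample are consistent.

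*Key words and phrases.* Partial information, robustness, misspecification, large deviations, asymptotic normality, Dirichlet prior.

**1. Introduction.** A statistician who distrusts the likelihood may condition on a robust statistic $T_n$ instead of the sample. Doksum and Lo (1990) showed that for an equivariant estimate of location this removes the inconsistency found by Diaconis and Freedman (1986), and that the posterior is then as robust as the estimate. Their proof rests on the fact that $T_n-\theta$ is a pivot. Other statistics were treated by Clarke and Ghosh (1995) and Yuan and Clarke (2004). Lewis, MacEachern and Lee (2021) and Luciano, Robert and Ryder (2024) have made the method practical.

In the existing limit theorems some parameter value reproduces the limit of $T_n$. When the model is wrong and there are more statistics than parameters, there is usually no such value. The statistic is then called incompatible [Marin, Pillai, Robert and Rousseau (2014)]. For the full sample, wrong models are covered by Berk (1966) and Kleijn and van der Vaart (2012). For incompatible statistics, limits are known for two substitutes for the posterior: approximate Bayesian computation with a tolerance bounded away from zero [Frazier, Robert and Rousseau (2020)] and synthetic likelihood [Frazier, Nott and Drovandi (2021)]. These two limits differ. We know of no general result for the posterior itself. The obstacle is that the likelihood is the density of a nonlinear, often nonsmooth, statistic at a point far out in its tail.

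We prove an analogue of Berk's theorem for robust statistics in i.i.d. models with positive continuous densities. Let $T_n\to t$ and let $K$ denote relative entropy. Subject to the nondegeneracy, tail, and rounding or anticoncentration conditions of Section 2, the posterior concentrates on the minimizers of

$$\theta\mapsto\inf\{K(Q,F_\theta):\ \text{the statistic has value } t \text{ at } Q\}.$$

It follows that Hampel's (1971) qualitative robustness passes from the statistic to the posterior without any group structure. It also follows that consistency need not pass.

The formula is the one suggested by Sanov's theorem, which concerns fixed neighborhoods of $t$; see Groeneboom, Oosterhoff and Ruymgaart (1979) and Csiszár (1984). What is needed here is a bound for arbitrarily small sets. Conditioning on exact sums was studied by van Campenhout and Cover (1981), and on shrinking enlargements of convex sets by Cattiaux and Gozlan (2007). For M-estimates there are saddlepoint expansions under analytic conditions [Field (1982), Almudevar, Field and Robinson (2000)]. Our bound uses no expansion. We join samples of nearly the best possible probability into a continuous family, and Brouwer's theorem forces the statistic to take every value near $t$ on that family.

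Section 2 gives the limit of the posterior and, for smooth M-estimates, its asymptotic normality. Section 3 treats nonparametric priors, including Dirichlet priors. Section 4 contains three lemmas and the proofs.

**2. Bayes procedures based on robust statistics when the model has densities.** Let $S$ be an open convex subset of $R^m$ and $\Theta$ a separable metric space. The model is

$$\text{(2.1)}\qquad\begin{aligned}&\theta\text{ has a prior }\pi\text{ with support }\Theta.\\&\text{Given }\theta,\ X_1,\dots,X_n\text{ are i.i.d. }F_\theta.\\&F_\theta\text{ has a density }f_\theta(x)\text{, positive and continuous on }\Theta\times S.\end{aligned}$$

We write $\Pi$ for probabilities computed under the model and $H$ for the law that really generates the data. Further, $P_n$ is the empirical law, $\mathcal P$ is the space of laws on $S$ with the weak topology, $G\phi=\int\phi\,dG$, $|B|$ is Lebesgue measure, and $K(Q,F)=Q\log(dQ/dF)$, or $\infty$ if $Q\not\ll F$. A law is *positive* if it is equivalent to Lebesgue measure on $S$.

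A sequence of symmetric statistics $T_n:S^n\to R^k$ is called *robust* if it has the following two properties.

(2.2) For each positive $G$ there is a value $T(G)$ such that $T_n\to T(G)$ along any sequence of samples of increasing size with $P_n\Rightarrow G$.

(2.3) Each positive law has an open neighborhood $\mathcal N$ such that, for each compact $C\subset S$, $T_n$ is locally Lipschitz on $\{x\in C^n:P_n\in\mathcal N\}$ with a common constant $e^{o(n)}$.

EXAMPLE. Sample quantiles, trimmed means, Huber's estimate with fixed scale and the Hodges–Lehmann estimate satisfy (2.2). They are monotone and translation equivariant, hence 1-Lipschitz in the maximum norm. The median absolute deviation (MAD) satisfies (2.2) and is 2-Lipschitz. Any vector of these statistics is therefore robust. Throughout, quantiles are order statistics, and the median of $n$ numbers is the $\lceil n/2\rceil$th smallest.

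2.1. *The limit of the posterior.* We begin with an instance where partial information causes inconsistency.

PROPOSITION 2.1. *Let $F_\theta=N(\theta,1)$, let $\pi$ have support $R$, and let $T_n=(\text{median},\text{MAD})$. Suppose that $H$ has a positive bounded density symmetric about $\theta_0$, and that its MAD $d$ is at least $3$. Then for some $\delta>0$,*

$$\Pi(|\theta-\theta_0|\le\delta\mid T_n)\to0\quad a.s.\ [H].$$

The proposition applies to $H=N(\theta_0,25)$. There the full-sample posterior is consistent. For a normal prior, say, so is the posterior given the median alone, by Theorem 2.1 of Doksum and Lo (1990). The trouble is that the model must explain a large MAD. It is cheaper to put half of the sample near the median and the other half at distance $d$ on one side than to spread it symmetrically.

To make this reasoning general, let $\mathcal E_j$ be the closure of the set of empirical laws of samples with $n\ge j$ and $|T_n-t|<1/j$, and put $\mathcal Q_t=\bigcap_j\mathcal E_j$. A positive law $G$ belongs to $\mathcal Q_t$ if and only if $T(G)=t$. Define

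$$D(F,t)=\inf\{K(Q,F):Q\in\mathcal Q_t\}.\tag{2.4}$$

The infimum is attained when finite, because $\mathcal Q_t$ is closed and $K(\cdot,F)$ has compact level sets.

Some nondegeneracy is needed, if only to rule out a repeated coordinate. We call $t$ *regular for $F$* if $D(F,t)<\infty$ and the following holds. For each $\varepsilon>0$ there are a closed ball $U$ with center $t$ and radius $\rho>0$, and a weakly continuous family of positive laws $Q_s$, $s\in U$, such that

$$K(Q_s,F)\le D(F,t)+\varepsilon\ \text{ on }U,\qquad |T(Q_s)-s|\le\rho/4\ \text{ on }\partial U.\tag{2.5}$$

In words, $T$ can be moved in every direction at little extra cost. Section 2.2 shows how to check this.

THEOREM 2.1. *Assume* (2.1). *Let $T_n$ be robust, let $t$ be regular for $F_{\theta^*}$, and put $D=D(F_{\theta^*},t)$. For each $\varepsilon>0$ there are $\eta>0$ and a neighborhood $W$ of $\theta^*$ such that, for all large $n$:*

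(a) *$F_\theta^n(T_n\in B)\ge|B|\,e^{-n(D+\varepsilon)}$ for all $\theta\in W$ and all Borel $B\subset\{s:|s-t|<\eta\}$.*

(b) *$F_{\theta^*}^n(|T_n-t|<\eta)\le e^{-n(D-\varepsilon)}$.*

Part (b) is the usual large deviation bound. It shows that the exponent in (a) cannot be improved.

We say that events $A_n$, which may involve both the parameter and the sample, are *excluded at $t$* if there are $c,\eta,\nu>0$ such that, for all large $n$ and all Borel $B\subset\{s:|s-t|<\eta\}$ with $|B|>0$,

$$\Pi(T_n\in B)>0\quad\text{and}\quad\Pi(A_n\mid T_n\in B)\le e^{-cn}|B|^{-\nu}.\tag{2.6}$$

This inequality covers two ways of conditioning.

*Rounded statistics.* Suppose that we are told which cube of a grid contains $T_n$, where the mesh $\delta_n$ tends to zero and $\log(1/\delta_n)=o(n)$. For large $n$, the posterior probability of $A_n$ is then at most $e^{-cn/2}$ for every data set with $|T_n-t|\le\eta/2$.

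*Exact statistics.* Take any version of the posterior, and let $E_n$ be the set of $s$ with $|s-t|<\eta$ and $\Pi(A_n\mid T_n=s)>e^{-cn/2}$. Applying (2.6) to $B=E_n$ gives $|E_n|\le e^{-cn/(2\nu)}$. Hence $\Pi(A_n\mid T_n)\to0$ in $H$ probability, provided $T_n\to t$ in $H$ probability and

$$H^n(T_n\in B_n)\to0\quad\text{whenever }|B_n|\to0\text{ exponentially fast}.\tag{2.7}$$

If $H$ has a bounded density, (2.7) holds for vectors of distinct quantiles, for (median, MAD) and for the Hodges–Lehmann estimate. Each of these coincides with one of polynomially many nondegenerate linear functions of a few observations, and so has a density bounded by a power of $n$. Lemma 4.3 gives (2.7) for smooth M-estimates.

Put $D_*=\inf_\theta D(F_\theta,t)$. Our tail condition is

(2.8) There are $a>D_*$, $\eta>0$ and a compact $\Theta_0\subset\Theta$ such that $F_\theta^n(|T_n-t|<\eta)\le e^{-na}$ for all large $n$ and all $\theta\notin\Theta_0$.

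This is vacuous for compact $\Theta$. In a location model $F_\theta=F(\cdot-\theta)$ it holds whenever the first coordinate of $T_n$ is the median. Indeed, with $\eta=1$ the probability is at most $2^n\min\{F(t_1+1-\theta),\,1-F(t_1-1-\theta)\}^{n/2}$.

THEOREM 2.2. *Assume* (2.1) *and* (2.8), *and let $T_n$ be robust. Suppose that $t$ is regular for $F_{\theta^*}$ at some minimizer $\theta^*$ of $D(F_\theta,t)$. Let $A\subset\Theta\times\mathcal P$ be closed and disjoint from*

$$\{(\theta,Q):Q\in\mathcal Q_t,\ K(Q,F_\theta)=D_*\}.$$

*Then the events $\{(\theta,P_n)\in A\}$ are excluded at $t$.*

COROLLARY 2.1. *Let $H$ be positive, let the assumptions of Theorem* 2.2 *hold with $t=T(H)$, and let $W$ be an open set containing the minimizers of $D(F_\theta,t)$.*

(a) *There is a neighborhood $\mathcal N$ of $H$ such that the posterior probability of $W$ given the rounded statistic tends to one exponentially fast, uniformly over all data sets with $P_n\in\mathcal N$.*

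(b) *Under* (2.7), *$\Pi(\theta\in W\mid T_n)\to1$ in $H$ probability.*

(c) *If $T(F_\theta)=T(H)$ has exactly one solution, that solution is the only minimizer.*

PROOF. Take $A=W^c\times\mathcal P$. By (2.2), $|T_n-t|\le\eta/2$ whenever $n$ is large and $P_n$ is close enough to $H$. This gives (a) and (b). For (c), $D(F_\theta,t)=0$ if and only if $F_\theta\in\mathcal Q_t$. □

Part (a) allows a small fraction of the data to be replaced arbitrarily. Part (c) gives consistency without a pivot.

2.2. *Regular values.*

PROPOSITION 2.2. *Let $F$ be positive, let $T_n$ satisfy* (2.2), *and let $Q$ attain $D(F,t)<\infty$. Each of the following implies that $t$ is regular for $F$.*

(a) *$Q$ is positive, and for some bounded $b:S\to R^k$ with $Qb=0$, the map $a\mapsto T((1+a\cdot b)Q)$ has a nonsingular derivative at $0$.*

(b) *For $s$ near $t$ there is a bounded kernel $\psi(x_1,\dots,x_r;s)\in R^l$, symmetric in the $x_i$ and continuous in $s$ for convergence in measure on bounded sets, such that:*

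 (i) *$Q^r\psi(\cdot\,;t)=0$;*

 (ii) *every positive $G$ with $G^r\psi(\cdot\,;s)=0$ has $T(G)=s$;*

 (iii) *the components of $\psi_1(x)=Q^{r-1}\psi(x,\cdot\,;t)$ are linearly independent in $L^2(Q)$.*

(c) *$k=1$,* (2.2) *holds at every absolutely continuous law, and $D(F,\cdot)$ is continuous at $t$. Given the first two conditions, the third fails for at most countably many $t$.*

Suppose that $r=1$, that (i) and (ii) hold, and that $0$ is interior to the convex hull of the essential range of $\psi=\psi(\cdot\,;t)$. Then $Fe^{\lambda\cdot\psi}$ has a minimizer $\lambda$, and the positive law $Q'\propto e^{\lambda\cdot\psi}F$ satisfies $Q'\psi=0$. Thus $Q'\in\mathcal Q_t$. Since $K(Q,F)=K(Q,Q')+K(Q',F)$, we have $Q=Q'$. So (iii) is automatic, and

$$D(F,t)=-\log\min_\lambda Fe^{\lambda\cdot\psi}.\tag{2.9}$$

This covers vectors of quantiles with distinct values, Huber's estimate, and (median, MAD). For the last, the kernel is

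$$\psi(x;s)=\big(\operatorname{sign}(x-s_1),\ \operatorname{sign}(|x-s_1|-s_2)\big).\tag{2.10}$$

It covers the $\alpha$-trimmed mean with the kernel $(1_{x\le a}-\alpha,\ 1_{x>b}-\alpha,\ (x-s)1_{a<x\le b})$, where $a$ and $b$ are the trimming points of $Q$.

For the Hodges–Lehmann estimate take $\psi(x,y;s)=\operatorname{sign}(x+y-2s)$. If (iii) failed, the reflection of $Q$ about $t$ would be carried by the interval of medians of $Q$. This is impossible, because that interval is shorter than the diameter of the support of the nonatomic law $Q$.

For a vector of these statistics the kernels can be stacked, and only (iii) remains to be checked.

2.3. *Asymptotic normality.* Now let $\Theta$ be a subset of Euclidean space and let $T_n$ be a smooth M-estimate. By this we mean that there are a neighborhood $V$ of $t$ and a $C^2$ function $\psi:S\times V\to R^k$ with the following properties.

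- The function $\psi(x,s)$ and its first two derivatives in $s$ are bounded.
- The components of $\psi(\cdot,t)$ are linearly independent.
- $\sum_i\psi(X_i,T_n)=0$ whenever $T_n\in V$.
- A positive $G$ with $G\psi(\cdot,s)=0$, $s\in V$, has $T(G)=s$.

Write $\dot\psi=\partial_s\psi(\cdot,t)$ and $D(\theta,s)=D(F_\theta,s)$.

THEOREM 2.3. *Assume* (2.1) *and* (2.8), *with $t=T(H)$, and let $T_n$ be a robust smooth M-estimate. Suppose that $D(\cdot,t)$ has a unique minimizer $\theta^*$, interior to $\Theta$, and let $Q$ attain $D(\theta^*,t)$. Assume also:*

(i) *$f_{\theta^*}$ and the density of $H$ are positive and $C^1$, and $H\dot\psi$ and $Q\dot\psi$ are nonsingular.*

(ii) *The model is differentiable in quadratic mean at $\theta^*$, and $\theta\mapsto f_\theta\in L^1$ is $C^2$ near $\theta^*$.*

(iii) *$\pi$ has a density which is positive and continuous at $\theta^*$.*

*Then $D$ is $C^2$ near $(\theta^*,t)$. Put $\Gamma=\partial_\theta^2D(\theta^*,t)$ and $\Xi=\partial_s\partial_\theta D(\theta^*,t)$. If $\Gamma$ is positive definite and $\hat\theta_n=\theta^*-\Gamma^{-1}\Xi(T_n-t)$, then*

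$$\big\|\Pi\big(\sqrt n(\theta-\hat\theta_n)\in\cdot\mid T_n\big)-N(0,\Gamma^{-1})\big\|_{TV}\to0\quad\text{in }H\text{ probability}.$$

REMARK 2.1. The matrix $\Gamma$ depends on $H$ only through $t$. This is the general form of Doksum and Lo's observation that the model fixes the posterior variance. The center $\hat\theta_n$ has a bounded influence function and asymptotic covariance $\Gamma^{-1}\Xi\Sigma_H\Xi'\Gamma^{-1}$, where $\Sigma_H$ is that of $T_n$. This need not equal $\Gamma^{-1}$, so credible sets need not have their nominal coverage for $\theta^*$.

REMARK 2.2. Doksum and Lo report Lindley's question whether a partial posterior is the full-sample posterior of some model. At the level of limits, Theorem 2.2 says that one should keep the model and change the data. If $(\theta^*,Q)$ is a minimizing pair, then $\theta^*$ minimizes $K(Q,F_\theta)$, which is Berk's criterion for a sample from $Q$.

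REMARK 2.3. Densities matter. For counts, the bounded statistic $n^{-1}\sum e^{-X_i}$ determines the unordered sample because $e$ is transcendental, so exact conditioning on it gives the full posterior. We also make no claim of asymptotic normality for nonsmooth statistics.

**3. Bayes procedures based on robust statistics when the distribution is random.** Condition (2.8) may fail for a nonparametric prior, and a Dirichlet prior violates (2.1). If the prior can reproduce $t$, a form of consistency survives. Let $S=R$, and let $G$ denote the random distribution function of the observations.

THEOREM 3.1. *Let $T_n$ be robust. Suppose that one of the following holds.*

(a) *$G=F_\theta$ as in* (2.1), *and for some $\theta_0$, $T(F_{\theta_0})=t$ and $t$ is regular for $F_{\theta_0}$.*

(b) *$G=F(\cdot-\theta)$, where $\theta$ has any prior on $R$ and $F$ is an independent Dirichlet process whose parameter $\alpha$ has a positive continuous density. Moreover, $t$ is regular for some law with a positive continuous density.*

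*Then for each $\varepsilon>0$ the events $\{\sup_x|G(x)-P_n(x)|>\varepsilon\}$ are excluded at $t$.*

Thus the posterior concentrates on distributions uniformly close to a sample with the reported statistic. For example, if the first coordinate is the median, it concentrates on

$$\{G:\ G(t_1-\varepsilon)\le\tfrac12+\varepsilon,\ G(t_1+\varepsilon)\ge\tfrac12-\varepsilon\}.$$

No entropy condition is imposed, and $H$ need not belong to the support of the prior.

In case (b) the conclusion concerns $G$, not $\theta$. Under that model the sample median minus $\theta$ tends to the median of $F$, which is random. The consistency for $\theta$ in Theorem 3.1 of Doksum and Lo (1990) is obtained by conditioning also on the absence of ties, which we do not do.

**4. Proofs of the main results.**

LEMMA 4.1. *Let $T_n$ be robust, let $t$ be regular for a positive law $F$, and let $\varepsilon>0$. There exist a closed ball $U$ with center $t$ and radius $\rho$, a compact convex $C\subset S$, a partition of $C$ into cells $C_1,\dots,C_J$ of positive measure, and a Lipschitz map $w$ from $U$ to the strictly positive probability vectors in $R^J$, such that:*

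(a) *$\sum_jw_j(s)\log\{w_j(s)/F(C_j)\}\le D(F,t)+\varepsilon$ on $U$.*

(b) *For each $M$ there is $L_n=e^{o(n)}$ such that the following holds for large $n$. Let $x:U\to C^n$ be $Mn$-Lipschitz in the maximum norm. Suppose that, for all $s$ and $j$, the number of points of $x(s)$ in $C_j$ differs from $nw_j(s)$ by at most $M$. Then for every Borel $B\subset\{s:|s-t|<\rho/2\}$,*

$$|\{s\in U:T_n(x(s))\in B\}|\ge|B|/L_n.\tag{4.1}$$

PROOF. Take $U$ and $Q_s$ from (2.5), with $\varepsilon/3$ in place of $\varepsilon$. The family $\{Q_s\}$ is weakly compact. A diagonal argument from (2.2) shows that $T$ is continuous on the positive laws.

By compactness and (2.2), there is $\delta>0$ such that, for large $n$, every sample with $P_n$ within Prokhorov distance $\delta$ of $Q_s$ has $|T_n-T(Q_s)|\le\rho/4$. Decreasing $\delta$, we may assume that all such $P_n$ lie in a fixed finite union of the neighborhoods in (2.3).

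By tightness, choose a compact convex $C\subset S$ with nonempty interior and $Q_s(C^c)\le\gamma$ for all $s$. Partition $C$ into the Voronoi cells of a fine finite net. These have positive measure and null boundaries, so $\bar w_j(s)=Q_s(C_j)/Q_s(C)$ is positive and continuous. With $g=Q_s(C^c)$, grouping into cells gives

$$K(Q_s,F)\ge(1-g)\sum_j\bar w_j\log\frac{\bar w_j}{F(C_j)}+(1-g)\log(1-g)+g\log g.$$

So (a) holds if $\gamma$ is small and $w$ is a close enough Lipschitz approximation to $\bar w$. Take $\gamma$, the cell diameters and the approximation error small relative to $\delta$ as well. Then, for large $n$, each sample $x(s)$ in (b) has empirical law within $\delta$ of $Q_s$.

Put $h(s)=T_n(x(s))$. On $\partial U$ we have $|h(s)-s|\le\rho/2$. If $|y-t|<\rho/2$, the linear homotopy from $h$ to the identity avoids $y$ on $\partial U$. Hence $h$ has Brouwer degree one at $y$, and $y\in h(U)$. Therefore $B=h(h^{-1}B)$.

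By (2.3) and the convexity of $U$, $h$ is Lipschitz with a constant $\ell_n=e^{o(n)}$ that does not depend on $x$. Thus $|B|\le\ell_n^k|h^{-1}B|$. □

The next lemma is a uniform version of the upper bound in Sanov's theorem. We use two standard facts [Dembo and Zeitouni (1998), Sections 2.1 and 6.2].

- $K(Q,F)$ is the supremum of $Q\phi-\log Fe^\phi$ over bounded continuous $\phi$.
- The probability that $n$ observations from $F$ have counts $n_1,\dots,n_J$ in disjoint cells, where $\sum n_j=n$, is at least $(n+1)^{-J}\exp[-\sum_jn_j\log\{n_j/(nF(C_j))\}]$.

LEMMA 4.2. *Assume* (2.1). *Let $\Theta_0\subset\Theta$ be compact, let $A\subset\Theta_0\times\mathcal P$ be closed, and put*

$$I=\inf\{K(Q,F_\theta):(\theta,Q)\in A,\ Q\in\mathcal Q_t\}.$$

*If $I$ is finite, it is attained. For each $a<I$ there is $\eta>0$ such that, for large $n$ and all $\theta\in\Theta_0$,*

$$F_\theta^n\big((\theta,P_n)\in A,\ |T_n-t|<\eta\big)\le e^{-na}.$$

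PROOF. By Scheffé's theorem $\theta\mapsto F_\theta$ is continuous, so the laws $F_\theta$, $\theta\in\Theta_0$, are uniformly tight. The inequality $Q(E)\log(1/F(E))\le K(Q,F)+\log2$ makes a minimizing sequence tight. Since $K$ is jointly lower semicontinuous, $I$ is attained.

We may assume $0<a<a'<I$. Choose compact $S_i\subset S$ with $2\sup_{\Theta_0}F_\theta(S_i^c)^{1/i}\le e^{-a'-i}$. The set $\mathcal K=\{Q:Q(S_i^c)\le1/i\text{ for all }i\}$ is compact, and

$$F_\theta^n(P_n\notin\mathcal K)\le\sum_i2^nF_\theta(S_i^c)^{n/i}\le e^{-na'}.$$

Each point of $\Theta_0\times\mathcal K$ has a product neighborhood of one of three kinds:

1. It misses $A$.
2. Its second factor misses some $\mathcal E_j$.
3. For some bounded continuous $\phi$, $Q\phi-\log F_\theta e^\phi>a'$ throughout it.

Take a finite subcover. For small $\eta$ and large $n$, the first two kinds contribute nothing. Each neighborhood of the third kind contributes at most $e^{-na'}$, by Markov's inequality. □

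PROOF OF THEOREM 2.1. Part (b) is Lemma 4.2 with $A=\{\theta^*\}\times\mathcal P$.

For (a), apply Lemma 4.1 to $F_{\theta^*}$ with $\varepsilon/3$. Choose $W$ so that the densities $f_\theta$, $\theta\in W$, are bounded above and below on $C$ by common positive constants, and so that

$$\sum_jw_j(s)\log\{w_j(s)/F_\theta(C_j)\}\le D+\varepsilon/2,\qquad s\in U,\ \theta\in W.\tag{4.2}$$

Fix $\theta\in W$. Let $Y_{ij}$, $i\le n$, $j\le J$, be independent, with $Y_{ij}\sim F_\theta(\cdot\mid C_j)$. Cut $[0,n]$ into consecutive intervals $I_1(s),\dots,I_J(s)$ of lengths $nw_j(s)$, and put

$$a_{ij}(s)=|[i-1,i]\cap I_j(s)|,\qquad X_i(s)=\sum_ja_{ij}(s)Y_{ij}.$$

Call $i$ *pure of type $j$* if $a_{ij}(s)=1$, and *mixed* if it is not pure. The number $r$ of mixed indices is less than $J$. The number $n_j$ of pure indices of type $j$ is within $2$ of $nw_j(s)$. Every realization of $s\mapsto X(s)$ therefore satisfies the hypotheses of Lemma 4.1(b), with a fixed $M$. Taking expectations in (4.1),

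$$|B|/L_n\le\int_U\Pr\{T_n(X(s))\in B\}\,ds.\tag{4.3}$$

Now fix $s$. The $X_i(s)$ are independent, and a pure one of type $j$ has law $F_\theta(\cdot\mid C_j)$. A mixed one lies in the convex set $C$ and has some weight $a_{ij}\ge1/J$, so its density is at most $J^m\sup_Cf_\theta/\min_jF_\theta(C_j)$. Its law is therefore at most $\kappa F_\theta$, for a constant $\kappa\ge1$ independent of $n$, $s$ and $\theta$.

Under $F_\theta^n$, let $p_n$ be the probability that the first $n-r$ observations have cell counts $n_1,\dots,n_J$. Given these counts, they are distributed, up to order, as the pure points. Since $T_n$ is symmetric,

$$F_\theta^n(T_n\in B)\ge p_n\kappa^{-J}\Pr\{T_n(X(s))\in B\}.$$

The multinomial bound and (4.2) give $p_n\ge\exp\{-n(D+\varepsilon/2)-o(n)\}$, uniformly in $s$ and $\theta$. Integrating over $s\in U$ and using (4.3) proves (a), with any $\eta\le\rho/2$. □

PROOF OF THEOREM 2.2. Take $\Theta_0$ from (2.8) and apply Lemma 4.2 to $A\cap(\Theta_0\times\mathcal P)$. The infimum $I$ is infinite or attained, so $I>D_*$. Together with (2.8), this gives $a>D_*$ and $\eta>0$ such that, for large $n$,

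$$\Pi\big((\theta,P_n)\in A,\ |T_n-t|<\eta\big)\le e^{-na}.$$

Put $c=(a-D_*)/3$. After decreasing $\eta$, Theorem 2.1(a) gives $\Pi(T_n\in B)\ge\pi(W)|B|e^{-n(D_*+c)}$, and $\pi(W)>0$. Division yields (2.6) with $\nu=1$. □

PROOF OF PROPOSITION 2.2. For bounded $b$ with $Qb=0$, $K((1+a\cdot b)Q,F)\to K(Q,F)$ as $a\to0$.

(a) Let $\Omega$ be the derivative. Take $Q_s=(1+a\cdot b)Q$ with $a=\Omega^{-1}(s-t)$, on a small ball.

(b) Let $b=\psi_1$, so that $Qb=0$, and put

$$G_{a,\gamma}=(1-\gamma)(1+a\cdot b)Q+\gamma F.$$

The function $G_{a,\gamma}^r\psi(\cdot\,;s)$ is a polynomial in $(a,\gamma)$ whose coefficients are continuous in $s$. At $(a,\gamma,s)=(0,0,t)$ it vanishes, and its derivative in $a$ is the nonsingular matrix $rQ(bb')$. The implicit function theorem gives a continuous root $a(\gamma,s)$ with $a(0,t)=0$.

Fix a small $\gamma>0$ and let $Q_s=G_{a(\gamma,s),\gamma}$ on a small ball. These laws are positive, and $T(Q_s)=s$ by (ii). The entropy bound follows from the convexity of $K$.

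(c) Here $T$ is continuous on the absolutely continuous laws. The set $\{s:D(F,s)\le c\}$ is the image under $T$ of the convex set $\{G:K(G,F)\le c\}$, and so is an interval. Hence $D(F,\cdot)$ is monotone on each side of $T(F)$ and has at most countably many discontinuities.

At a continuity point, choose laws $Q_-$ and $Q_+$ with $T(Q_-)<t<T(Q_+)$ and $K(Q_\pm,F)\le D(F,t)+\varepsilon$. Mixing in a little of $F$ makes them positive and preserves these inequalities. For small $\rho$, the segment between them contains laws at which $T$ equals $t-\rho$ and $t+\rho$. The segment joining those two laws satisfies (2.5). □

PROOF OF PROPOSITION 2.1. Take $\theta_0=0$, so that $t=(0,d)$. Let $p_1,\dots,p_4$ be the $N(\theta,1)$ probabilities of the four intervals cut out by $-d,0,d$, from left to right. By Section 2.2, $t$ is regular for every $F_\theta$, and (2.9) and (2.10) give

$$e^{-D(F_\theta,t)}=2\sqrt{p_1p_3}+2\sqrt{p_2p_4}.$$

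Thus $D(F_\theta,t)$ is continuous and tends to infinity with $|\theta|$. Condition (2.8) holds because $T_n$ contains the median.

Put $q=\Phi(-d)$. At $\theta=0$ the right side is $4\sqrt{q(\frac12-q)}<2\sqrt{2q}$. At $\theta=d/2$,

$$p_2p_4=\Phi(-d/2)\{\Phi(-d/2)-\Phi(-3d/2)\}\ge\Phi(-d/2)^2-q/2.$$

The ratio $\Phi(-d/2)^2/\Phi(-d)$ increases with $d$, since the normal hazard rate is increasing. At $d=3$ it exceeds $0.0668^2/0.00135>3$. Hence $p_2p_4>2q$ for $d\ge3$, and $0$ is not a minimizer.

By Theorem 2.2, $\{|\theta|\le\delta\}$ is excluded at $t$ for some $\delta>0$. Under $H$, $T_n\to t$ a.s. For $n\ge3$, $T_n$ has the form $(X_i,|X_j-X_i|)$ with $i\ne j$, so its density is $O(n^2)$. The probabilities $H^n(T_n\in E_n)$ are therefore summable, and the Borel–Cantelli lemma completes the proof. □

PROOF OF THEOREM 3.1. By the Dvoretzky–Kiefer–Wolfowitz inequality, the events in question have probability at most $2e^{-2n\varepsilon^2}$ under any prior. It remains to bound $\Pi(T_n\in B)$ from below. In case (a), Theorem 2.1 with $D=0$ gives the bound $\pi(W)|B|e^{-n\varepsilon^2}$, which suffices.

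In case (b), take $U$, the cells and $w$ from Lemma 4.1. Let $Y_j$ be uniform on $C_j$, $Z_j$ uniform on $C$ and $\zeta$ uniform on $(0,1)$, all independent. Cut $[0,n]$ at the points $n(w_1(s)+\dots+w_j(s))+\zeta$, $j<J$. For large $n$, each unit interval contains at most one cut.

If $(i-1,i)$ lies in the $j$th piece, put $X_i(s)=Y_j$. If it contains the $j$th cut, at $i-1+u$, put

$$X_i(s)=(1-\beta)\{uY_j+(1-u)Y_{j+1}\}+\beta Z_j,\qquad\beta=\min(u,1-u).$$

Lemma 4.1(b) applies to every realization, so (4.3) holds.

Fix $s$ and $\gamma>0$. Outside an event of probability at most $2J\gamma$, determined by $\zeta$, all the $\beta$'s are at least $\gamma$. Given such a $\zeta$, the sample consists of $J$ groups of ties with prescribed sizes and $J-1$ single points. Its $2J-1$ values lie in $C$ and have joint density $O(\gamma^{-(J-1)})$.

Under the Dirichlet model, put $a=\alpha(R)$. The probability that the sample has $m_i$ groups of size $i$ for each $i$ is

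$$\frac{n!}{a(a+1)\cdots(a+n-1)}\prod_i\frac{(a/i)^{m_i}}{m_i!}$$

[Antoniak (1974)]. When $\sum m_i=2J-1$, this is at least a fixed negative power of $n$. Given $\theta$ and the groups, the distinct values are i.i.d. with law $\alpha(\cdot-\theta)/a$ [Korwar and Hollander (1973)]. Their density is bounded below on $C$ for $\theta$ in a compact set of positive prior mass. Hence, for some constant $\kappa$ and large $n$,

$$\Pr\{T_n(X(s))\in B\}\le2J\gamma+n^\kappa\gamma^{-(J-1)}\,\Pi(T_n\in B).$$

Insert this in (4.3) and take $\gamma=|B|/(4J|U|L_n)$. The result is $\Pi(T_n\in B)\ge e^{-o(n)}|B|^J$, uniformly in $B$. This gives (2.6) with $\nu=J$. □

The last lemma is an application of the stratification method of Davydov, Lifshits and Smorodina (1998).

LEMMA 4.3. *Let $T_n$ be a robust smooth M-estimate. Let the sample come from a law $G$ with a positive $C^1$ density, with $T(G)=t$ and $G\dot\psi$ nonsingular. Let $g$ be a vector of functions in $L^2(G)$. Put $Z_n=\sqrt n(P_n-G)g$ and $\tau_n=\sqrt n(T_n-t)$, and let $(Z,\tau)$ be their joint normal limit. Then $\tau$ is nondegenerate, and for bounded Lipschitz $\phi$,*

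$$\sup_B\big|E[\phi(Z_n,\tau_n);\tau_n\in B]-E[\phi(Z,\tau);\tau\in B]\big|\to0.\tag{4.4}$$

*Consequently $\tau_n\to\tau$ in total variation, and $E[\phi(Z_n,\tau_n)\mid\tau_n]-\bar\phi(\tau_n)\to0$ in $L^1$, where $\bar\phi(\tau)=E[\phi(Z,\tau)\mid\tau]$.*

PROOF. We have $T_n\to t$ a.s., and hence $G\psi(\cdot,t)=0$. Taylor expansion gives

$$\tau_n=-(G\dot\psi)^{-1}\sqrt nP_n\psi(\cdot,t)+o_P(1).$$

This proves joint weak convergence and nondegeneracy. By approximation in $L^2(G)$, we may assume that $g$ is smooth with compact support.

As $v$ ranges over smooth vector fields with compact support in $S$, the vectors $G[\partial_x\psi(\cdot,t)v]$ span $R^k$. Otherwise a nontrivial combination of the components of $\psi(\cdot,t)$ would be constant on $S$, and so zero. Choose $v_1,\dots,v_k$ for which these vectors are the columns of $-G\dot\psi$. For $|\xi|\le1$ put

$$X_i^\xi=X_i+n^{-1/2}\sum_j\xi_jv_j(X_i).$$

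For large $n$ this is a diffeomorphism of $S$. It changes the density by $O(|\xi|/\sqrt n)$, and only on a compact set where the density is bounded below. The Hellinger distance for one observation is therefore $O(|\xi|/\sqrt n)$, and the laws of the samples $X^\xi$ and $X$ differ by $O(|\xi|)$ in total variation. Also $Z_n(X^\xi)-Z_n(X)=O(|\xi|)$.

By (2.2), $T_n(X^\xi)\to t$ a.s., uniformly in $\xi$. On a small ball about $t$, the derivative of the averaged estimating equation is eventually close to $G\dot\psi$, so the equation has only one root there. The implicit function theorem now shows that $\xi\mapsto\tau_n(X^\xi)-\tau_n(X)$ converges a.s. to the identity in $C^1$.

Let $\xi$ be uniform on the ball of radius $\delta$ and independent of $X$. By a change of variables and Scheffé's theorem, the conditional law of $\tau_n(X^\xi)-\tau_n(X)$ given $X$ converges in total variation to the law of $\xi$. Replacing $X$ by $X^\xi$, and then restoring $X$ inside $\phi$, we get, uniformly in $B$,

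$$E[\phi(Z_n,\tau_n);\tau_n\in B]=E[\phi(Z_n,\tau_n)k_B(\tau_n)]+O(\delta)+o(1),$$

where $k_B(y)=\Pr(y+\xi\in B)$.

For fixed $\delta$ the functions $k_B$ are uniformly bounded and uniformly Lipschitz. So the expectation on the right converges to $E[\phi(Z,\tau)k_B(\tau)]$, uniformly in $B$. Letting $\delta\to0$ and using continuity of translation in $L^1$ gives (4.4). The final assertions follow by applying (4.4) to $1$ and to $\phi$. □

PROOF OF THEOREM 2.3. Since $H$ is positive and $H\psi(\cdot,t)=0$, linear independence puts $0$ in the interior of the convex hull of the range of $\psi(\cdot,t)$. Every member of $\mathcal Q_s$, $s\in V$, solves the estimating equation at $s$. By Section 2.2, $t$ is regular for $F_{\theta^*}$ and (2.9) holds near $(\theta^*,t)$.

By (ii) and the implicit function theorem, the minimizer $\lambda(\theta,s)$ in (2.9) is $C^2$ there, and so is $D$. Let $Q_{\theta,s}$ have density

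$$q_{\theta,s}=\exp\{\lambda(\theta,s)\cdot\psi(\cdot,s)+D(\theta,s)\}f_\theta.$$

Then $Q=Q_{\theta^*,t}$; write $q$ for its density. Until the last paragraph the sample comes from $Q$.

Fix a small $\delta>0$ and any $M$, and work with $|\theta-\theta^*|\le\delta$ on the event $\Omega_n=\{|\tau_n|\le M\}$. Because $\sum\psi(X_i,T_n)=0$, the likelihood of $T_n$ relative to its law under $Q$ is

$$e^{-nD(\theta,T_n)}\rho_n(\theta),\qquad\rho_n(\theta)=E[R_n(\theta)\mid T_n],\qquad R_n(\theta)=\prod_i\frac{q_{\theta,T_n}}{q}(X_i).\tag{4.5}$$

We show that $\rho_n$ is bounded in mean, and asymptotically constant in $\theta$ on the scale $n^{-1/2}$.

Let $b_\theta=\partial_s\log q_{\theta,s}$ at $s=t$. These functions are uniformly bounded, and $Q_{\theta,t}b_\theta=0$. The second derivative in $s$ is also bounded, so on $\Omega_n$,

$$R_n(\theta)\le\prod_i\frac{q_{\theta,t}}q(X_i)\cdot\exp\Big\{M\Big|n^{-1/2}\sum_ib_\theta(X_i)\Big|+O(M^2)\Big\}.$$

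By Hoeffding's inequality, the last factor has a bounded second moment under $Q_{\theta,t}^n$. The Cauchy–Schwarz inequality gives, for every event $A$,

$$E[R_n(\theta);\Omega_n\cap A]\le\kappa_M\,Q_{\theta,t}^n(A)^{1/2}.\tag{4.6}$$

The factor $q_{\theta,t}/f_\theta$ is bounded away from zero and differentiable in $\theta$ in the supremum norm. So $\theta\mapsto q_{\theta,t}$ is differentiable in quadratic mean at $\theta^*$, with a score $a$. Fix $u$ and let $\theta_n=\theta^*+u/\sqrt n$. Contiguity and (4.6) show that $R_n(\theta_n)1_{\Omega_n}$ is uniformly integrable.

Write $b=b_{\theta^*}$. Differentiating the identities $Q_{\theta,t}\psi(\cdot,t)=0$, $Q_{\theta,t}b_\theta=0$ and $\int q_{\theta,s}=1$ gives, at $(\theta^*,t)$,

$$Q(\psi a')=0,\qquad Q\,\partial_\theta b_\theta=-Q(ba'),\qquad Q\,\partial_s^2\log q_{\theta,s}=-Q(bb').\tag{4.7}$$

Use local asymptotic normality in $\theta$ and a second-order Taylor expansion in $s$. With (4.7) they yield

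$$\log R_n(\theta_n)=u\cdot\sqrt nP_na+\tau_n\cdot\sqrt nP_nb-\tfrac12\|u\cdot a+\tau_n\cdot b\|_{L^2(Q)}^2+o_P(1).$$

By Lemma 4.3, truncation and uniform integrability, we may compute $\rho_n(\theta_n)$ in the normal limit, with an error that tends to zero in $L^1$ on $\Omega_n$.

Let $\mathbb G$ be the limiting Gaussian process. Conditioning on $\tau$ is the same as conditioning on $\mathbb G\psi(\cdot,t)$. For $h=u\cdot a+\tau\cdot b$,

$$E[\exp(\mathbb Gh-\tfrac12\|h\|^2)\mid\tau]=\exp(\mathbb Gh_0-\tfrac12\|h_0\|^2),$$

where $h_0$ is the projection of $h$ on the span of $\psi(\cdot,t)$. By the first identity in (4.7), $h_0$ does not depend on $u$. So there is a positive continuous function $\rho$ such that, for every $u$,

$$E\big[|\rho_n(\theta_n)-\rho(\tau_n)|;\Omega_n\big]\to0.\tag{4.8}$$

Since $\partial_\theta D(\theta^*,t)=0$, on $\Omega_n$ we have

$$n\{D(\theta_n,T_n)-D(\theta^*,T_n)\}=u'\Xi\tau_n+\tfrac12u'\Gamma u+o(1).$$

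For $|u|\le\delta\sqrt n$, the left side is at least $c|u|^2-c'|u|$ for some constants $c,c'>0$. Let $\pi(\cdot)$ denote the prior density. By (4.6), (4.8) and dominated convergence,

$$E\Big[1_{\Omega_n}\int_{|u|\le\delta\sqrt n}\Big|\pi(\theta_n)e^{-n\{D(\theta_n,T_n)-D(\theta^*,T_n)\}}\rho_n(\theta_n)-\pi(\theta^*)e^{-u'\Xi\tau_n-u'\Gamma u/2}\rho(\tau_n)\Big|\,du\Big]\to0.$$

Normalize, and recall that $M$ is arbitrary. The posterior of $\sqrt n(\theta-\theta^*)$, conditioned on $|\theta-\theta^*|\le\delta$, approaches $N(-\Gamma^{-1}\Xi\tau_n,\Gamma^{-1})$ in total variation, in $Q$ probability.

This distance is a function of $\tau_n$. By Lemma 4.3, the laws of $\tau_n$ under $H$ and under $Q$ converge in total variation to nondegenerate normal laws. They are therefore contiguous, and the convergence also holds in $H$ probability. The same lemma gives (2.7), so Corollary 2.1(b) removes the restriction $|\theta-\theta^*|\le\delta$. □
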